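# A Short Proof of the Error Bound for Computing Quantal Stackelberg Equilibrium in Linearly Dependent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Quantal Stackelberg Equilibrium* (QSE) is a leader's best commitment against a follower who responds with noise. Černý, Lisý, Bošanský and An approximate it by binary search over piecewise-linear subproblems. Their main guarantee concerns linearly dependent games, including all zero-sum games, with twice differentiable response weights: precision $\epsilon$ and $K$ segments give an error of $\epsilon+O(1/K^2)$. We (1) derive this guarantee from one interpolation estimate, without constructing an approximate fractional program, (2) remove a factor equal to the number of the follower's actions, and (3) use the same argument to bound the error of the McCormick relaxation in general games. One constant in the published guarantee has to bound the leader's utility in absolute value. We make this correction and show that the statement is false without it.

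## 1 Introduction

A leader who commits to a strategy against a human opponent cannot count on a best response. The quantal response model [McKelvey and Palfrey, 1995] lets the opponent play every action, with a probability that grows with its utility. The leader's expected utility is then a ratio of two sums, and it is generally not concave.

Such ratios can be maximized through the parametric subproblems of [Dinkelbach, 1967]. For security games, [Yang *et al.*, 2012] combined a binary search over the parameter with piecewise-linear approximation. The method was carried over to normal-form games by [Černý *et al.*, 2020], and later to extensive-form games [Černý *et al.*, 2021]. Our subject is Proposition 5 of the 2020 paper, which shows that the algorithm converges to the optimal utility in linearly dependent games.

The original proof introduces a second fractional program, with a linearized numerator and denominator, and uses its maximizer to split the error into three terms. It then estimates the numerator and the denominator separately, merges the estimates by a quotient lemma of [Yang *et al.*, 2012], and compares the maxima of the two programs. The $O(1/K)$ guarantees for sums of ratios in [Bose *et al.*, 2022; Pham *et al.*, 2022] also compare an exact and an approximate fractional program.

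We show that the second program is unnecessary. The binary search uses only the *sign* of the linearized subproblem, and that sign is correct unless the parameter is close to the true utility of the strategy. Hence every number well inside the gap between the achieved and the optimal utility lies in the final search interval, so the gap is short. The ingredients are classical. The interpolation estimate is textbook material, and bounding the error of a ratio through its parametric subproblem is a familiar idea in fractional programming [Dinkelbach, 1967; Schaible, 1976]. Our contribution is to apply the former directly to the latter.

The resulting bound saves a factor of $|\mathcal A_f|$ in the linearization error. It also corrects a constant: the published statement uses the leader's largest payoff where a bound on absolute values is needed. The argument further gives a corrected version of Proposition 6 of the same paper. We do not use or discuss its separate concavity criterion for gradient ascent.

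## 2 Background

Consider a finite game between a leader $l$ and a follower $f$, with action sets $\mathcal A_l,\mathcal A_f$ and utilities $u_l,u_f$. Let $n=|\mathcal A_f|$, and let $\underline u_i$ and $\overline u_i$ be the smallest and the largest payoff of player $i$. For a mixed strategy $\delta\in\Delta_l$ of the leader and an action $\pi\in\mathcal A_f$, write

$$z_\pi=u_l(\delta,\pi),\qquad y_\pi=u_f(\delta,\pi).$$

Each $y_\pi$ lies in $J=[\underline u_f,\overline u_f]$. We use $\|\cdot\|$ for the supremum norm on $J$ and $I$ for the identity function.

### Solution Concept

The follower plays $\pi$ with probability proportional to $w(y_\pi)$. The weight $w$ composes the generator of the quantal function with the expected-utility function, and is written $[e\circ q]$ in [Černý *et al.*, 2020]. As in their bounds, we assume throughout that $w$ is positive, strictly increasing and twice differentiable on $J$, with $\|w''\|<\infty$. Put $w_0=w(\underline u_f)$.

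**Definition 1.** *The leader's utility from $\delta$ is*

$$U(\delta)=\frac{\sum_\pi z_\pi w(y_\pi)}{D(\delta)},\qquad D(\delta)=\sum_\pi w(y_\pi).$$

*A maximizer $\delta^{QS}$ of $U$ over $\Delta_l$ is a* Quantal Stackelberg Equilibrium.

Note that $D(\delta)\ge nw_0$. Being an average of payoffs, $U(\delta)$ lies in $[\underline u_l,\overline u_l]$.

### Piecewise-Linear Interpolation

Given a partition of $J$ into segments, let $\hat g$ be the function that agrees with $g$ at the breakpoints and is affine on each segment. The map $g\mapsto\hat g$ is linear and preserves positivity. We include the proof of the standard error estimate.

**Observation 1.** *If $g$ is twice differentiable with $\|g''\|<\infty$ and all segments have length at most $h$, then $\|g-\hat g\|\le h^2\|g''\|/8$.*

*Proof.* On a segment $[a,b]$, both functions $\pm(g-\hat g)(y)-\frac12\|g''\|(y-a)(b-y)$ are convex and vanish at the endpoints, so they are nonpositive. Finally, $(y-a)(b-y)\le h^2/4$. $\square$

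## 3 Dinkelbach-Type Algorithm

The Dinkelbach subproblem at level $p$ maximizes

$$\sum_\pi (z_\pi-p)\,w(y_\pi)=\bigl(U(\delta)-p\bigr)D(\delta)\tag{1}$$

over $\delta\in\Delta_l$. Algorithm 1 replaces (1) by an approximation $L_p(\delta)$, specified in the next section, which a mixed-integer linear program can maximize.

---

**Algorithm 1** Binary search for QSE [Černý *et al.*, 2020]

1. $LB\leftarrow\underline u_l$, $\ UB\leftarrow\overline u_l$, $\ \delta^*\leftarrow$ a maximizer of $L_{LB}$
2. **repeat**
3. $\quad p\leftarrow(LB+UB)/2$, $\ \delta_p\leftarrow$ a maximizer of $L_p$
4. $\quad$ **if** $L_p(\delta_p)\ge0$ **then** $LB\leftarrow p$, $\delta^*\leftarrow\delta_p$ **else** $UB\leftarrow p$
5. **until** $UB-LB<\epsilon$
6. **return** $\delta^*$

---

The published pseudocode has $(UB-LB)/2$ for the midpoint and reverses the sign test. We have fixed these two misprints, and the version above is the one the original proof analyzes. The interval halves in every iteration, so the algorithm stops for any $\epsilon>0$. Its error is

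$$d=U(\delta^{QS})-U(\delta^*)\ge0.$$

## 4 Bounding the Error

### Linearly Dependent Games

**Definition 2.** *A game is* linearly dependent *if there are real constants $c_\pi$ with $u_l(\cdot,\pi)=c_\pi u_f(\cdot,\pi)$ for all $\pi\in\mathcal A_f$.*

In such a game $z_\pi=c_\pi y_\pi$. The linearization of [Černý *et al.*, 2020] divides $J$ into $K$ equal segments and sets

$$L_p(\delta)=\sum_\pi\Bigl(c_\pi\,\widehat{Iw}(y_\pi)-p\,\hat w(y_\pi)\Bigr).\tag{2}$$

Since $\hat w>0$, the value $L_p(\delta)$ decreases in $p$. The following is our main result.

**Proposition 2.** *Let the game be linearly dependent, let $w$ be as in Section 2, and let $B$ be any upper bound on $|U|$ over $\Delta_l$, for example $B=\max|u_l|$. Then Algorithm 1 with precision $\epsilon$ and subproblems (2) has error*

$$d\le\epsilon+\frac{C_1+C_2}{4K^2w_0},$$

*where $C_1=B(\overline u_f-\underline u_f)^2\|w''\|$ and $C_2=(\overline u_f-\underline u_f)^2\max_\pi|c_\pi|\,\|(Iw)''\|$.*

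*Proof.* Put $\eta=(C_1+C_2)/(8K^2w_0)$. For $|p|\le B$, let $g_\pi=c_\pi Iw-pw$. The summands of (1) are $g_\pi(y_\pi)$, and by linearity the summands of (2) are $\hat g_\pi(y_\pi)$. By Observation 1, corresponding summands differ by at most $(C_1+C_2)/(8K^2)=\eta w_0$. Hence, for every $\delta$,

$$\bigl|L_p(\delta)-(U(\delta)-p)D(\delta)\bigr|\le n\eta w_0\le\eta D(\delta).\tag{3}$$

Take any $p$ with $U(\delta^*)+\eta<p<U(\delta^{QS})-\eta$. (If there is none, then $d\le2\eta$ and we are done.) Such a $p$ satisfies $|p|\le B$, so (3) gives

$$L_p(\delta^*)<0<L_p(\delta^{QS}).\tag{4}$$

When the algorithm stops, either $LB=\underline u_l$ or $L_{LB}(\delta^*)\ge0$. Likewise, either $UB=\overline u_l$ or $L_{UB}(\delta^{QS})<0$. Since $\underline u_l<p<\overline u_l$ and $L$ decreases in the level, (4) forces $LB<p<UB$. The numbers $p$ we considered fill an interval of length $d-2\eta$, so $d-2\eta\le UB-LB<\epsilon$. $\square$

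Note that the proof treats each action separately. It is unchanged if each $y_\pi$ has its own partition, with segments no longer than $(\overline u_f-\underline u_f)/K$.

### Relation to the Published Bound

Proposition 5 of [Černý *et al.*, 2020] states that

$$d\le\epsilon+n\,\frac{\overline u_l(\overline u_f-\underline u_f)^2\|w''\|+C_2}{4K^2w_0}.\tag{5}$$

Its proof uses $U\le\overline u_l$ in a quotient estimate that needs $|U|\le\overline u_l$. Proposition 2 implies (5) exactly as printed under that condition, and even under the weaker condition $|U|\le n\overline u_l$. In every linearly dependent game, it implies (5) with $\overline u_l$ replaced by $\max|u_l|$, or by $\max|U|$, and with the factor $n$ deleted. The next example shows that (5) does need a correction.

**Example 1.** *Let $w(y)=-1/y$ on $J=[-2,-1]$ and $K=1$. The leader has three actions, for which the follower's payoff rows are $(-2,-1)$, $(-1,-2)$ and $(-1.4,-1.4)$. Let $(c_1,c_2)=(1,0)$. Then $\overline u_l=0$ and $Iw$ is constant, so (5) asserts $d\le\epsilon$.*

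*Here $\hat w(y)=(y+3)/2$, and therefore $L_p(\delta)=-1-p(y_1+y_2+6)/2$. Every level used by the algorithm is negative, so the third action is always the unique maximizer. It earns $-7/10$, while the first action earns $-2/3$. Thus $d\ge1/30$ for every $\epsilon$.*

### General Games

Without linear dependence, [Černý *et al.*, 2020] make each weight a variable $t_\pi$ and relax the products $z_\pi t_\pi$. To describe the resulting subproblem, put

$$w_1=w(\overline u_f),\qquad W=w_1-w_0,\qquad R=\overline u_l-\underline u_l.$$

First, $w^{-1}$ is interpolated on $K$ equal segments of $[w_0,w_1]$, and the interpolant is required to map $t_\pi$ to $y_\pi$. Equivalently, $t_\pi=\hat w(y_\pi)$ for the partition of $J$ formed by the preimages of these segments under $w$. Let $h$ bound the lengths of the preimages. If $w^{-1}$ has a bounded derivative, the mean value theorem allows $h=(W/K)\sup|(w^{-1})'|$.

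Second, each product $zt$ is replaced by a variable in its envelope over the box $[\underline u_l,\overline u_l]\times[w_0,w_1]$ [McCormick, 1976]. Maximization sets this variable to the upper boundary of the envelope, which is $zt+r(z,t)$ for

$$r(z,t)=\min\bigl\{(z-\underline u_l)(w_1-t),\ (\overline u_l-z)(t-w_0)\bigr\}.$$

The subproblem therefore maximizes

$$L_p(\delta)=\sum_\pi\Bigl((z_\pi-p)\,\hat w(y_\pi)+r\bigl(z_\pi,\hat w(y_\pi)\bigr)\Bigr),\tag{6}$$

which again decreases in $p$.

**Proposition 3.** *In any finite two-player game with $w$ as in Section 2, Algorithm 1 with precision $\epsilon$ and subproblems (6) has error*

$$d\le\epsilon+\frac{R\,\bigl(h^2\|w''\|+W\bigr)}{4w_0}.$$

*Proof.* The two terms in the definition of $r$ are nonnegative, and their product is at most $(R^2/4)(W^2/4)$. Hence $0\le r\le RW/4$. Put $\alpha=Rh^2\|w''\|/(8w_0)$ and $\beta=\alpha+RW/(4w_0)$. For $p\in[\underline u_l,\overline u_l]$ we have $|z_\pi-p|\le R$. Comparing (6) with (1) term by term, using Observation 1 and $D(\delta)\ge nw_0$, gives

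$$-\alpha D(\delta)\le L_p(\delta)-(U(\delta)-p)D(\delta)\le\beta D(\delta).$$

So (4) holds whenever $U(\delta^*)+\beta<p<U(\delta^{QS})-\alpha$. As in Proposition 2, all such $p$ lie in the final interval, and $d\le\epsilon+\alpha+\beta$. $\square$

Like Proposition 6 of [Černý *et al.*, 2020], this bound has a term that does not vanish as $K$ grows. Its constants differ from the published ones, which cannot hold in general.

**Example 2.** *Let the leader's payoff rows be $(1,0)$, $(0,1)$ and $(0.51,0.51)$, let $u_f=u_l+1$, and let $w(y)=y$ on $J=[1,2]$. Since $w''=0$, the published bound reduces to $\epsilon+nR(\overline u_f-\underline u_f)/(16w_0)=\epsilon+1/8$.*

*For every $K$, (6) equals $(2-p)(z_1+z_2)-2p$. All levels lie in $[0,1]$, so the algorithm returns the third action, which earns $0.51$. The first action earns $2/3$. Thus $d>0.15$ for every $\epsilon$.*

## 5 Conclusion

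For linearly dependent games with twice differentiable weights, the convergence of the Dinkelbach-type algorithm rests on two facts. Each summand of the linearized subproblem interpolates the corresponding exact summand, and the binary search depends only on signs. These facts give the $\epsilon+O(1/K^2)$ guarantee, with a corrected constant and without the factor $|\mathcal A_f|$. The proof needs no linearized ratio, quotient lemma or comparison of two optimal values.
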